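# A dichotomy for calculating stability radii of vector 0-1 problems under a nonuniform clique hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask on which classes of feasible sets $X\subseteq\{0,1\}^n$ the stability and quasi-stability radii of a linear vector problem can be calculated in polynomial time, the number of objectives being part of the input. Assuming a nonuniform, almost-everywhere form of FPT $\ne$ W[1], we prove that $|X|$ must be polynomially bounded in the length of the description of $X$. No structure of $X$ is assumed. The condition is also sufficient when only the objectives are perturbed and the scalar problem is polynomially solvable.

Necessity holds already for recognizing stable problems, and for estimating the quasi-stability radius within a factor $2^n$. It extends to perturbed integer constraints which all feasible solutions satisfy strictly, and to absolute value and quadratic objectives. For two linear objectives we obtain a similar dichotomy at the quasi-polynomial level, assuming that Subset Sum requires circuits of size $2^{N^\gamma}$ for some $\gamma>0$.

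*Keywords:* 0-1 programming, vector optimization, stability radius, computational complexity.

## 0 Introduction

A stability radius measures how much error in the data of an optimization problem can be tolerated before its solution changes. For discrete problems many formulae for such radii are known; see the surveys by Sotskov, Leontiev and Gordeev [16] and by Emelichev et al. [5]. As a rule, evaluating them takes a search through all feasible solutions.

With one objective the search can often be avoided. Chakravarti and Wagelmans [3] calculate the stability radius of an optimal solution in polynomial time whenever the linear 0-1 problem itself is polynomially solvable; see also van Hoesel and Wagelmans [17]. For random costs, Friedlander [7] has recently given a priori bounds.

Much less is known for several objectives. Emelichev and Podkopaev [6] derived formulae and bounds for linear, absolute value and quadratic vector problems. They asked whether there is any class of vector problems whose radii can be calculated or estimated in polynomial time, and proposed to adapt the method of [3]. Roland, De Smet and Figueira [13] calculate the radius of one Pareto optimum by inverse optimization. Kuzmin [9] proved intractability for the multicriteria maximum cut problem, whose scalar version is already NP-hard. Hardness of a particular class does not settle the question of [6], since a different class may still be tractable.

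In this work we treat all classes at once, with the number of objectives as part of the input. Under hypothesis (W) of sub-section 0.2, neither radius of the problem can be calculated in polynomial time on any class with superpolynomially many feasible solutions. In the setting of [3] this gives an exact criterion: a polynomial algorithm exists if and only if complete enumeration is polynomial (Theorem 2).

The criterion rests on an unconditional reduction (Theorem 1). Every sufficiently large set $X$, whatever its structure, can simulate constraint satisfaction problems with a search space of size about $|X|^{1-\varepsilon}$.

Several tools are borrowed. Papadimitriou, Schapira and Singer [12] used the Sauer–Shelah lemma to obtain hardness from the size of a set family. That argument loses a factor $\log n$ in the exponent, so it gives no superpolynomial bound for families of size, say, $n^{\log\log n}$. We use the lemma only to select a few solutions, which cut prescribed polyhedra out of the Pareto set. The remaining solutions carry the information. They are encoded by random linear hashing [2] and by Behrend's device of restricting lattice points to a sphere [1]. Points in convex position were used to encode cliques in geometric problems, for instance by Knauer, König and Werner [8]. Hardness over a specially constructed fixed sequence of feasible sets was shown by Megiddo [10].

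Sub-sections 0.1 and 0.2 fix the definitions and hypotheses. Section 1 collects the lemmas, and Section 2 proves the main theorems. Section 3 deals with nonlinear objectives and with two objectives. Section 4 discusses consequences and the cases left open. Two longer proofs are placed in the appendices.

### 0.1 Vector problem and its stability radii

Put $\mathbf E=\{0,1\}$ and $N_d=\{1,\dots,d\}$. For a vector or a matrix, $\|\cdot\|$ is the largest absolute value of an entry and $\|\cdot\|_*$ is the sum of absolute values. Consider the problem

$$Cx\to\max,\qquad x\in X, \tag{1}$$

where $X\subseteq\mathbf E^n$, $n\ge2$, $|X|\ge2$, and $C\in\mathbf R^{k\times n}$ has rows $C_i$. We identify rows with linear functions. A solution $y$ *dominates* $x$ if $Cy\ge Cx$ and $Cy\ne Cx$. The domination is *strict* if $C_iy>C_ix$ for all $i$. The undominated solutions form the Pareto set $P(C)$.

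**Definition 1** *The stability radius of $x\in P(C)$, the stability radius of problem (1) and its quasi-stability radius are, respectively,*

$$\rho(x,C)=\inf\{\|C'\|: x\notin P(C+C')\},$$
$$\rho_1(C)=\inf\{\|C'\|: P(C+C')\not\subseteq P(C)\},$$
$$\rho_2(C)=\inf\{\|C'\|: P(C)\not\subseteq P(C+C')\}.$$

Here $\inf\emptyset=\min\emptyset=+\infty$. The problem is *stable* if $\rho_1(C)>0$. To *estimate* a radius $\rho$ will mean to find a number between $\rho$ and $2^n\rho$.

In the model of [6], $X=\{x\in\mathbf E^n:Ax\le b\}$, and $A,b$ are perturbed together with $C$. A perturbation has size $\max\{\|A'\|,\|b'\|,\|C'\|\}$, and loss of all feasible solutions also counts as a violation of stability. We mark the radii of this model with a hat. We call a system $Ax\le b$ *strict* if $A,b$ are integer and $Ax<b$ componentwise for all $x\in X$. Every integer system has the same solutions as the strict system $2A_ix\le 2b_i+1$.

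### 0.2 Classes of feasible sets and complexity assumptions

**Definition 2** *A class is an arbitrary collection of feasible sets $X$, each given by a binary description of length $\ell(X)\ge n$. The class is small if there is a constant $a$ such that $|X|\le\ell(X)^a$ for all its members.*

An algorithm on a class receives the description of $X$ and a rational matrix $C$. Descriptions are unrestricted, so they may contain the results of any preprocessing of $X$.

Our main assumption is the following.

**(W)** *For every $a$ there is $t$ such that, for all sufficiently large $v$, every Boolean circuit which decides whether a graph on $v$ vertices has a clique of size $t$ has more than $v^a$ gates.*

With "infinitely many $v$" in place of "all sufficiently large $v$", this is the nonuniform version of FPT $\ne$ W[1] (see [4]). We need the stronger form only because an arbitrary class may contain very few lengths; see Remark 1. The exponential time hypothesis is not used. On replacing it by FPT $\ne$ W[1], see Molter [11].

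A *$(t,v,\kappa)$-system* consists of variables $\xi_1,\dots,\xi_t$ with values in $N_v$ and a set of forbidden partial assignments, each involving between $1$ and $\kappa$ variables. It is *satisfiable* if some $\xi\in N_v^t$ extends no forbidden assignment. The clique problem is a case with $\kappa=2$: for each pair of variables, forbid equal or non-adjacent vertices.

## 1 Supplementary statements

### 1.1 Formulae for the radii

The following formulae are known (see [5, 6]). We include the short proof.

**Lemma 1**

$$\rho(x,C)=\min_{y\in X\setminus\{x\}}\max_{i\in N_k}\frac{C_i(x-y)}{\|x-y\|_*},\qquad \rho_2(C)=\min_{x\in P(C)}\rho(x,C),$$

$$\rho_1(C)=\min_{x\in X\setminus P(C)}\ \max_{y\in X\setminus\{x\}}\ \min_{i\in N_k}\frac{C_i(y-x)}{\|x-y\|_*}.$$

**Proof.** A perturbation of norm $\varepsilon$ changes $C_i(y-x)$ by at most $\varepsilon\|y-x\|_*$. This gives the lower bounds. The perturbation with entries $c'_{ij}=\varepsilon(2x_j-1)$ decreases $C_i(y-x)$ by exactly that amount, for all $i$ and $y$ simultaneously. Applied to a dominated solution, it gives the upper bound for $\rho_1$. Applied to a competitor of a Pareto optimum, it gives the upper bound for $\rho$. The formula for $\rho_2$ follows from the definition. $\square$

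Thus $\rho_1(C)=0$ if and only if some solution is dominated but not strictly dominated. Also, $\rho(x,C)=0$ if and only if $Cy=Cx$ for some feasible $y\ne x$.

**Lemma 2** *Let $X$ be given by a strict system, $\mu=1/(n+1)$ and $\lambda>0$. For $s=1,2$,*

$$\min\{\hat\rho_s(A,b,\lambda C),\mu\}=\min\{\lambda\rho_s(C),\mu\}.$$

**Proof.** A perturbation of size less than $\mu$ changes each $b_i-A_ix$ by less than $1$, so it preserves $X$. For fixed $X$ the radii are positively homogeneous in $C$. $\square$

### 1.2 Domination relation prescribed by linear inequalities

**Lemma 3** *Let $j\in N_n$ and a system of integer inequalities $G_iz+\gamma_i\ge0$ be given. Call $z\in\{-1,0,1\}^n$ admissible if $z_j=1$ and $z$ satisfies the system. One can build in polynomial time an integer matrix $H$ such that*

- *if $z$ is admissible, all components of $Hz$ are at least $1$;*
- *if $z\ne0$ is not admissible, some component of $Hz$ is at most $-1$.*

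**Proof.** Take the rows $2G_iz+(2\gamma_i+1)z_j$ for all $i$, and the rows $3z_j\pm2z_l$ for all $l\in N_n$.

If $z_j=1$, rows of the second kind are at least $1$, and rows of the first kind equal $2(G_iz+\gamma_i)+1$. If $z_j=0$ and $z\ne0$, some row of the second kind equals $-2$. If $z_j=-1$, all rows of the second kind are at most $-1$. $\square$

The set $X$ *shatters* $S\subseteq N_n$ if the restrictions $x_S$, $x\in X$, exhaust $\mathbf E^S$. By the Sauer–Shelah lemma [14, 15], if $X$ shatters no set of more than $d$ coordinates, then

$$|X|\le\sum_{i=0}^d\binom ni\le(n+1)^d. \tag{2}$$

The next lemma shows that the radii detect a nonconvex condition on a large part of any feasible set.

**Lemma 4** *Let $t\ge1$ and $|X|\ge n^{7t}$. There are a set $Y\subseteq X$ with $|Y|\ge n^{-7t}|X|$ and a string of length polynomial in $n$ with the following property. Let polyhedra $\Pi_0,\dots,\Pi_t\subseteq\mathbf R^n$ be given by integer inequalities, let $L\in\mathbf N$, and put*

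$$Z=(Y\cap\Pi_0)\setminus(\Pi_1\cup\dots\cup\Pi_t).$$

*From the string, the polyhedra and $L$ one can build in polynomial time integer matrices $C$ and $C^L$ such that*

- *if $Z\ne\emptyset$, then $\rho_1(C)=0$ and $\rho_2(C^L)\le1$;*
- *if $Z=\emptyset$, then $\rho_1(C)\ge1/n$ and $\rho_2(C^L)\ge L/n$.*

**Proof.** *Choice of $Y$.* We have $2^{t+2}(n+1)^{t+1}\le n^{3t+4}\le n^{7t}$. By (2), $X$ shatters a set of $t+2$ coordinates, say $S=N_{t+2}$. Replacing $x_j$ by $1-x_j$ and changing the sign of column $j$ preserves domination and the radii. Hence we may assume that the most frequent restriction $x_S$ is $0$.

Choose $y^0\in X$ with $y^0_S=(1,\dots,1)$. For $a\in N_{t+1}$ choose $y^a\in X$ whose restriction to $S$ has a single zero, in position $a$. Among the possible $y^{t+1}$, take one nearest to $y^0$ in the norm $\|\cdot\|_*$. For $a=0,\dots,t$ define the affine function

$$d_a(x)=\|y^a\|_*+\sum_{l\in N_n}(1-2y^a_l)x_l .$$

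On $\mathbf E^n$ it equals $\|x-y^a\|_*$. By the pigeonhole principle there are integers $e_0,\dots,e_t$ for which

$$Y=\{x\in X:\ x_S=0,\ \ d_a(x)=e_a\ \ (a=0,\dots,t)\}$$

has at least $2^{-t-2}(n+1)^{-t-1}|X|\ge n^{-7t}|X|$ elements. The string records $S$, the complemented coordinates, the $y^a$ and the $e_a$.

*Partners.* Define the polyhedra

$$\Gamma_0=\Pi_0\cap\{x: d_a(x)=e_a,\ a=0,\dots,t\},$$
$$\Gamma_a=\Pi_a\cap\{x: d_a(x)=e_a\}\quad(a\in N_t),\qquad \Gamma_{t+1}=\{x:d_0(x)\ge e_0+1\}.$$

For $x,y\in X$, call $y$ a *partner of $x$ of type* $a\in\{0,\dots,t+1\}$ if

$$(y-x)_S=y^a_S\qquad\text{and}\qquad x+y^a-y\in\Gamma_a .$$

Since $d_a$ is affine and $d_a(y^a)=0$, a partner of type $a\le t$ satisfies

$$d_a(y)=d_a(x)-e_a. \tag{3}$$

Call $x$ *critical* if it has a partner of type $0$ and no partner of any other type. We claim that the critical solutions are exactly the elements of $Z$.

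Let $x\in Z$. Then $y^0$ is a partner of type $0$. A partner of type $a\in N_t$ would equal $y^a$ by (3), which would give $x\in\Pi_a$. A partner $y$ of type $t+1$ would satisfy $y_S=y^{t+1}_S$ and $d_0(y)\le d_0(y^{t+1})-1$, contrary to the choice of $y^{t+1}$. Hence $x$ is critical.

Conversely, let $x$ be critical, with a partner $y$ of type $0$. From $(y-x)_S=(1,\dots,1)$ we get $x_S=0$. We have $d_0(x)\le e_0$, since otherwise $y^{t+1}$ would be a partner of type $t+1$. Now (3) gives $y=y^0$. Therefore $x\in\Gamma_0$, so $x\in Y\cap\Pi_0$. If $x\in\Pi_a$ for some $a\in N_t$, then $y^a$ would be a partner of type $a$. Hence $x\in Z$, and the claim is proved.

*One linear system for all types.* Put

$$\tau(z)=\sum_{a=1}^{t+1}(z_{t+2}-z_a).$$

Write each $\Gamma_a$ by integer affine inequalities $\varphi\ge0$. Let the integer $M$ bound all $|\varphi|$ on $[-1,2]^n$. Consider the system

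$$\tau(z)\le1,$$
$$\varphi(y^0-z)+M\tau(z)\ge0\quad\text{for the inequalities of }\Gamma_0,$$
$$\varphi(y^a-z)+Mz_a\ge0\quad\text{for the inequalities of }\Gamma_a,\ a\in N_{t+1}.$$

Let $z\in\{-1,0,1\}^n$ and $z_{t+2}=1$. Then $\tau(z)\le1$ holds exactly when $z_S=y^a_S$ for some $a\in\{0,\dots,t+1\}$. In that case the added term is zero in the inequalities of $\Gamma_a$ and equals $M$ in all the others.

Apply Lemma 3 with $j=t+2$. We obtain a matrix $H$, and $y-x$ is admissible if and only if $y$ is a partner of $x$. For a partner, $\tau(y-x)$ is $0$ if its type is $0$, and is $1$ otherwise.

*The radii.* Let $C$ consist of the rows of $H$ and the row $\tau$. Then $y$ dominates $x$ if and only if it is a partner of $x$. The domination is strict if and only if the type is not $0$. By Lemma 1, $\rho_1(C)=0$ if a critical solution exists, and $\rho_1(C)\ge1/n$ otherwise.

Let $C^L$ consist of the rows of $LH$ and the row $2\tau(z)-z_{t+2}$. On partners the last row equals $-1$ for type $0$ and $1$ for the other types. So $y$ dominates $x$ if and only if it is a partner of nonzero type.

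A critical $x$ is therefore Pareto optimal, and its partner $y$ satisfies $\max_iC^L_i(x-y)=1$. Hence $\rho_2(C^L)\le1$. If no solution is critical, then a Pareto optimum $x$ has no partners at all. For each $y\in X\setminus\{x\}$ some row then gives $C^L_i(x-y)\ge L$, so $\rho_2(C^L)\ge L/n$. $\square$

### 1.3 Encoding of assignments by feasible solutions

**Lemma 5** *For every $\varepsilon>0$ there are positive integers $r,c$ with the following property. Let $t\ge1$, $v\ge n^c$, $Y\subseteq\mathbf E^n$ and $|Y|\ge v^{(1+\varepsilon)t}$. Then there exist*

- *a box $B=\{0,\dots,w-1\}^r$ with $|B|\le v^2$;*
- *integer matrices $F_1,\dots,F_t$ of size $r\times n$ which map $\mathbf E^n$ into $B$;*
- *sets $V_a=\{p\in B:\langle p,p\rangle=R_a\}$ with integer $R_a$, and maps $\lambda_a:V_a\to N_v$, for $a\in N_t$,*

*such that for every $\xi\in N_v^t$ some $x\in Y$ satisfies*

$$F_ax\in V_a,\qquad\lambda_a(F_ax)=\xi_a\qquad(a\in N_t). \tag{4}$$

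Lemma 5 is proved in Appendix 1. It is essential that all assignments are represented and that the bound on $|B|$ does not depend on $t$.

## 2 Stability radii of the problem with linear objective functions

Our first theorem uses no complexity assumption.

**Theorem 1** *For every $\varepsilon>0$ and $\kappa\in\mathbf N$ there are an integer $c$ and an algorithm with the following property. Let $X\subseteq\mathbf E^n$ be arbitrary, and let*

$$t\ge1,\qquad v\ge n^c,\qquad |X|\ge v^{(1+\varepsilon)t}.$$

*There is a string of length polynomial in $v$, depending only on $X,t,v$, with which the algorithm transforms any $(t,v,\kappa)$-system $\Phi$ and any $L\in\mathbf N$ into integer matrices $C$, $C^L$ such that*

- *if $\Phi$ is satisfiable, then $\rho_1(C)=0$ and $\rho_2(C^L)\le1$;*
- *otherwise $\rho_1(C)\ge1/n$ and $\rho_2(C^L)\ge L/n$.*

*The running time is polynomial in $v$ and $\log L$. Both polynomials depend only on $\varepsilon$ and $\kappa$.*

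**Proof.** Let $c$ be at least $7$, at least $14/\varepsilon$, and at least the constant of Lemma 5 for $\varepsilon/2$. Lemma 4 gives $Y\subseteq X$ with $|Y|\ge v^{(1+\varepsilon/2)t}$. Apply Lemma 5 to $Y$. The string consists of the data supplied by these two lemmas.

For $a\in N_t$ define $\Pi_a$ by the inequalities

$$\langle p,F_ax\rangle\le R_a-1\qquad(p\in V_a). \tag{5}$$

Define $\Pi_0$ by the inequalities

$$\sum_{a\in I}\bigl(\langle p_a,F_ax\rangle-R_a\bigr)\le-1, \tag{6}$$

taken for all $I\subseteq N_t$ and all $(p_a)_{a\in I}\in\prod_{a\in I}V_a$ such that $(\lambda_a(p_a))_{a\in I}$ is forbidden in $\Phi$.

Since $2^t\le|X|\le2^n$, we have $t\le n\le v$. So there are at most $v^3+(v^3+1)^\kappa$ inequalities, and their coefficients are polynomially bounded in $v$. By Lemma 4 it remains to show that $Z\ne\emptyset$ if and only if $\Phi$ is satisfiable.

Let $\xi$ satisfy $\Phi$, and take $x\in Y$ as in (4). Inequality (5) fails for $p=F_ax$, so $x\notin\Pi_a$. Distinct points $p,p'\in V_a$ are integer vectors of equal length, so $\langle p,p'\rangle\le R_a-1$. Thus every term in (6) is nonpositive. A forbidden tuple has $p_a\ne F_ax$ for some $a\in I$, and that term is at most $-1$. Hence $x\in Z$.

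Conversely, let $x\in Z$. For each $a\in N_t$ choose $p_a\in V_a$ which violates (5), so that $\langle p_a,F_ax\rangle\ge R_a$. Put $\xi_a=\lambda_a(p_a)$. If $\xi$ extended a forbidden assignment, the left-hand side of the corresponding inequality (6) would be nonnegative. This contradicts $x\in\Pi_0$. $\square$

From now on put $L=8n^22^n$.

**Theorem 2** *Assume (W). Consider linear problems (1), with the number of objectives as part of the input, on a class where scalar linear optimization is polynomially solvable. The following are equivalent:*

1. *the class is small;*
2. *$\rho_1$ and $\rho_2$ can be calculated in polynomial time;*
3. *whether $\rho_1>0$ can be decided in polynomial time;*
4. *$\rho_2$ can be estimated in polynomial time.*

*Each of 2, 3, 4 implies 1 on every class, without the assumption on the scalar problem.*

**Proof.** Suppose the class is small. A vector $(x_1,\dots,x_j)$ extends to an element of $X$ if and only if

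$$\max_{y\in X}\sum_{l\le j}(2x_l-1)y_l=\sum_{l\le j}x_l .$$

So the usual search over prefixes lists $X$ by solving at most $2n|X|$ scalar problems. Lemma 1 then gives statement 2, which implies 3 and 4.

Now suppose that 3 or 4 holds on a class which is not small. Take $c$ from Theorem 1 with $\varepsilon=1$ and $\kappa=2$. Fix any $t\ge2$. The class has members with arbitrarily large $\ell(X)$ and $|X|\ge\ell(X)^{2ct}$. Indeed, otherwise it would be small, since $|X|\le2^{\ell(X)}$. For such a member put $v=\ell(X)^c$.

Theorem 1 transforms the question whether a graph on $v$ vertices has a $t$-clique into matrices $C$ and $C^L$. A clique exists if and only if $\rho_1(C)=0$. It also exists if and only if an estimate of $\rho_2(C^L)$ is at most $2^n$. So either assumed algorithm answers the question.

Convert this computation into a circuit, with the description of $X$ and the string of Theorem 1 built in. The circuit has at most $v^a$ gates, where $a$ does not depend on $t$. We obtain such circuits for every $t\ge2$ and infinitely many $v$, contrary to (W). $\square$

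**Remark 1** *Suppose that for every $D$ and all sufficiently large $u$ the class has a member with $\ell(X)\le u$ and $|X|\ge u^D$. Taking $u=\lfloor v^{1/c}\rfloor$ gives the above circuits for all large $v$. For such classes the ordinary nonuniform version of FPT $\ne$ W[1] already excludes statements 2–4.*

**Theorem 3** *Assume (W). On a class which is given by strict systems and is not small, no polynomial algorithm decides whether $\hat\rho_1(A,b,C)>0$, and none estimates $\hat\rho_2(A,b,C)$. The number of objectives is part of the input.*

**Proof.** Repeat the preceding reduction with the matrices $\lambda C$ and $\lambda C^L$, where $\lambda=1/((n+1)L)$. By Lemma 2, $\hat\rho_1$ vanishes exactly when $\rho_1(C)$ does. Moreover, $\hat\rho_2\le\lambda$ if there is a clique, and $\hat\rho_2\ge\lambda L/n>2^n\lambda$ otherwise. $\square$

Theorem 1 also shows, unconditionally, that any saving in the exponent of $|X|$ passes to general constraint satisfaction.

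**Corollary 1** *Suppose that on some class which is not small, stability can be recognized, or $\rho_2$ estimated, in time $|X|^\theta$ times a polynomial in the input length. Fix $\kappa$ and $\varepsilon>0$. Then for all large $t$ and infinitely many $v$, $(t,v,\kappa)$-systems can be decided in time $O(v^{(\theta+\varepsilon)t})$, given a string of length polynomial in $v$ which depends only on $t$ and $v$.*

**Proof.** Choose $\eta>0$ with $\theta\eta\le\varepsilon/2$, and take $c$ from Theorem 1 for $\eta$ and $\kappa$. Put $v=\lfloor|X|^{1/((1+\eta)t)}\rfloor$. For each $t$ there are members of arbitrarily large length with $v\ge\ell(X)^c$. For these the reduction and the assumed algorithm take time $O(v^{\theta(1+\eta)t+a})$, with $a$ independent of $t$. Take $t\ge2a/\varepsilon$. $\square$

## 3 Problems with nonlinear objectives and with two objectives

### 3.1 Absolute value and quadratic objective functions

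Following [6], consider the objectives $|C_ix|$ and the objectives $\langle D_ix,x\rangle$, where $D_i\in\mathbf R^{n\times n}$. The radii are given by Definition 1, with all entries of $C$ or of the $D_i$ perturbed. For these objectives our result covers the radius of a single solution as well.

**Theorem 4** *Assume (W), and consider a class which is not small. For either type of objectives, their number being part of the input, no polynomial algorithm decides whether $\rho_1>0$, estimates $\rho_2$, or estimates the stability radius of a given Pareto optimum.*

**Proof.** We argue as in Theorem 2, now taking members with $|X|\ge4n^2v^{2t}$. Choose $j$ such that $X'=\{x\in X:x_j=1\}$ has at least $(|X|-1)/n\ge|X|/(2n)$ elements.

*Radii of the problem.* In the quadratic case, take the diagonal matrices whose diagonals are the rows built in Theorem 1. Diagonal perturbations show that the new radii do not exceed the linear ones. A general perturbation of norm $\varepsilon$ changes the difference of an objective at $y$ and at $x$ by at most $2n\varepsilon\|y-x\|_*$. By Lemma 1 the new radii are therefore at least the linear ones divided by $2n$. The gap is sufficient, because $L/(2n^2)>2^n$.

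In the absolute value case, apply Theorem 1 to $X'$. Let $C$ be either resulting matrix, and add an integer $M>2n(\|C\|+L)$ to each entry of its column $j$. Under any perturbation of norm at most $L$, the linear forms are positive on $X'$, and every element of $X'$ strictly dominates every element of $X\setminus X'$. So the new radii, truncated at $L$, equal the linear radii on $X'$ truncated at $L$.

*Radius of a solution.* Fix $x^0\in X'$. Choose $i$ such that $Y=\{y\in X':y_i\ne x^0_i\}$ has at least $|X'|/(2n)\ge v^{2t}$ elements. Apply Lemma 5 to $Y$ with $\varepsilon=1$.

Let $\nu$ be the linear function which reads $2r$ coordinates as digits in base $w$. It is injective on $B\times B$. For $a<a'$ in $N_t$, call $(p,p')\in B\times B$ *allowed* if $p\in V_a$, $p'\in V_{a'}$ and the vertices $\lambda_a(p)$, $\lambda_{a'}(p')$ are adjacent in the given graph. For every pair which is not allowed, form the affine function

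$$h(y)=\nu(F_ay,F_{a'}y)-\nu(p,p').$$

There are at most $t^2v^4$ such functions. Call $y\in Y$ *good* if none of them vanishes at $y$. By (4), a good solution exists if and only if the graph has a $t$-clique.

The function $\pi(y)=|y_i-x^0_i|$ is affine on $\mathbf E^n$. Put $\tilde h=h+(1-h(x^0))(1-\pi)$. Then $\tilde h(x^0)=1$, and $\tilde h=h$ on $Y$. Take the objectives $L|\tilde h|$, or $L\tilde h^2$ in the quadratic case, together with

$$Ly_j,\qquad L\bigl(n+n\pi(y)-\|y-x^0\|_*\bigr),\qquad 1-\pi(y).$$

The last three functions are affine and nonnegative on $\mathbf E^n$. Write constants as multiples of $y_j$, and in the quadratic case write $y_l$ as $y_l^2$. This gives objectives of the required type with the stated values on $X'$.

Every $y\in X\setminus\{x^0\}$ which is not good is worse than $x^0$ by at least $L$ in some objective. A good $y$ is worse by $1$ in the last objective and is not worse in any other. Hence $x^0$ is Pareto optimal.

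If no good solution exists, the radius of $x^0$ is at least $L/(2n^2)=4\cdot2^n$, since a perturbation of norm $\varepsilon$ changes each objective value by at most $n^2\varepsilon$. If a good solution exists, replacing $1-\pi$ by $1+\pi$ makes it dominate $x^0$, so the radius is at most $2$. An estimate distinguishes these cases. $\square$

### 3.2 Two linear objective functions

The preceding reductions use many objectives. With only two, a weaker embedding is still possible on every feasible set.

**Lemma 6** *Let $X$ shatter $d$ coordinates, and fix any one of the three radii of Definition 1. Given a string of length $O(n)$ which depends only on $X$, Subset Sum with at most $d$ numbers can be decided in polynomial time using $2n^2$ tests of whether this radius is zero for an integer $2\times n$ matrix.*

Lemma 6 is proved in Appendix 2. A function of $u$ is *quasi-polynomial* if it is bounded by $2^{(\log u)^{O(1)}}$.

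**Theorem 5** *Assume that for some $\gamma>0$ and all large $N$, Subset Sum on inputs of length $N$ requires circuits of size $2^{N^\gamma}$. Consider a class on which scalar linear optimization is polynomially solvable, and let $k=2$. Any one of the three radii of problem (1) can be calculated in quasi-polynomial time if and only if $|X|$ is quasi-polynomial in $\ell(X)$.*

**Proof.** Sufficiency follows by listing $X$ as in Theorem 2. Conversely, let $d$ be the largest size of a shattered set. By Lemma 6, a quasi-polynomial algorithm gives circuits of size quasi-polynomial in $\ell(X)$ for Subset Sum on inputs of length $d$. Hence $d$ is bounded by a polynomial in $\log\ell(X)$. Now apply (2). $\square$

## 4 Discussion

Under (W), Theorems 2–4 answer the question of [6] for the two radii of the problem when the number of objectives is not bounded. No structure of the feasible set yields a polynomial algorithm unless the class has only polynomially many solutions. This applies, for example, to paths, spanning trees and matchings on every class of graphs. In particular, the method of [3] cannot be extended to a polynomial algorithm for these radii on any class which is not small.

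The construction has consequences outside stability analysis. In Lemma 4, $P(LH)$ consists of the solutions without partners, and $P(C^L)$ is the disjoint union of $P(LH)$ and $Z$. Hence, under (W), counting Pareto optima and deciding whether an objective can be deleted without changing the Pareto set are not polynomial on any class which is not small.

Some cases remain open. For a fixed number of linear objectives, and for the radius of one Pareto optimum of a linear problem, we do not decide the classes whose size lies between polynomial and quasi-polynomial. When constraints are perturbed, we prove only that smallness is necessary for calculating the radii, and only for strict systems. In that model infeasible vectors also influence the radii, so a list of $X$ may not suffice.

## References

[1] F.A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proc. Nat. Acad. Sci. USA* 32 (1946) 331–332.

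[2] J.L. Carter, M.N. Wegman, Universal classes of hash functions, *J. Comput. System Sci.* 18 (1979) 143–154.

[3] N. Chakravarti, A.P.M. Wagelmans, Calculation of stability radii for combinatorial optimization problems, *Operations Research Letters* 23 (1998) 1–7.

[4] R.G. Downey, M.R. Fellows, Fixed-parameter tractability and completeness II: On completeness for W[1], *Theoret. Comput. Sci.* 141 (1995) 109–131.

[5] V.A. Emelichev, E. Girlich, Yu.V. Nikulin, D.P. Podkopaev, Stability and regularization of vector problems of integer linear programming, *Optimization* 51 (2002) 645–676.

[6] V. Emelichev, D. Podkopaev, Quantitative stability analysis in vector problems of 0-1 programming, Research Report RB/44/2008, Systems Research Institute, Polish Academy of Sciences, Warsaw, 2008.

[7] M.P. Friedlander, Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584 (2026).

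[8] C. Knauer, S. König, D. Werner, Fixed-parameter complexity and approximability of norm maximization, *Discrete Comput. Geom.* 53 (2015) 276–295.

[9] K.G. Kuzmin, A united approach to finding the stability radii in a multicriteria problem of a maximum cut, *Diskretn. Anal. Issled. Oper.* 22:5 (2015) 30–51; English version: *J. Appl. Ind. Math.* 9 (2015) 527–539.

[10] N. Megiddo, On the complexity of combinatorial optimization on fixed structures, arXiv:2411.16963 (2024).

[11] H. Molter, Running-time lower bounds under FPT $\ne$ W[1], arXiv:2611.26080 (2026).

[12] C. Papadimitriou, M. Schapira, Y. Singer, On the hardness of being truthful, *Proc. 49th IEEE FOCS* (2008) 250–259.

[13] J. Roland, Y. De Smet, J.R. Figueira, On the calculation of stability radius for multi-objective combinatorial optimization problems by inverse optimization, *4OR* 10 (2012) 379–389.

[14] N. Sauer, On the density of families of sets, *J. Combin. Theory Ser. A* 13 (1972) 145–147.

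[15] S. Shelah, A combinatorial problem; stability and order for models and theories in infinitary languages, *Pacific J. Math.* 41 (1972) 247–261.

[16] Yu.N. Sotskov, V.K. Leontiev, E.N. Gordeev, Some concepts of stability analysis in combinatorial optimization, *Discrete Appl. Math.* 58 (1995) 169–190.

[17] S. van Hoesel, A. Wagelmans, On the complexity of postoptimality analysis of 0/1 programs, *Discrete Appl. Math.* 91 (1999) 251–263.

## Appendix 1. Proof of the encoding lemma

**Proof of Lemma 5.** *Parameters.* Fix an integer $s\ge\max\{12,8/\varepsilon\}$ and put

$$r=s^2+s+1,\qquad c=s^2(2r+4),\qquad q=\lceil v^{1/s^2}\rceil,$$
$$w=nq,\qquad Q=w^r,\qquad \Delta=q^{s^2+1},\qquad u=t+\lfloor4t/s\rfloor .$$

Since $n\ge2$,

$$q\ge v^{1/s^2}\ge n^{2r+4}\ge4rn^{r+2}. \tag{7}$$

Using $q\le2v^{1/s^2}$ and $(2n)^r\le v^{1/s}$, we get

$$|B|=Q\le(2n)^rv^{1+2/s}\le v^{1+3/s}\le v^2 .$$

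Consequently

$$q^{ru}\le Q^u\le v^{(1+3/s)(1+4/s)t}\le v^{(1+8/s)t}\le|Y|.$$

In particular $u\le n$.

*Hashing.* Take $q^{ru}$ elements of $Y$. Choose matrices $F_1,\dots,F_u$ of size $r\times n$ with independent entries, uniform in $\{0,\dots,q-1\}$. They map $\mathbf E^n$ into $B$.

Two distinct vectors have the same image under $x\mapsto(F_1x,\dots,F_ux)$ with probability at most $q^{-ru}$. So the expected number of colliding pairs is less than $q^{ru}/2$. The number of distinct images is at least the number of points minus the number of colliding pairs. Fix matrices which give at least $q^{ru}/2$ distinct images.

The function $\langle p,p\rangle$ takes at most $rw^2$ values on $B$. Hence there are integers $R_1,\dots,R_u$ such that the set $T_u$ of images lying in $V_1\times\dots\times V_u$ satisfies

$$|T_u|\ge\frac{q^{ru}}{2(rw^2)^u}. \tag{8}$$

*Pruning.* For $a=u,u-1,\dots,1$ we define a set $T_{a-1}$ of $(a-1)$-tuples from the set $T_a$ of $a$-tuples. Call a prefix of length $a-1$ of an element of $T_a$ *rich* if it has at least $\Delta$ extensions in $T_a$, and *poor* otherwise. Prefixes of one of the two kinds account for at least half of $T_a$. Let $T_{a-1}$ consist of the prefixes of that kind, and call level $a$ rich or poor accordingly.

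We have $|T_a|\le2Q|T_{a-1}|$ at a rich level and $|T_a|\le2\Delta|T_{a-1}|$ at a poor level. The set $T_0$ consists of the empty tuple. If $m$ levels are poor, then $|T_u|\le2^uQ^{u-m}\Delta^m$. Together with (7) and (8), this yields

$$q^{sm}\le(Q/\Delta)^m\le\frac{(2Q)^u}{|T_u|}\le\bigl(4rn^{r+2}q^2\bigr)^u\le q^{3u}.$$

Since $u\le4t/3$, we get $m\le3u/s\le4t/s$. As $m$ is an integer, at least $t$ levels are rich.

*Labels.* For every rich level $a$, choose the labels $\lambda_a(p)$, $p\in V_a$, independently and uniformly in $N_v$. For a fixed element of $T_{a-1}$ and a fixed label, the probability that no extension in $T_a$ ends in a point with this label is at most

$$(1-1/v)^\Delta\le e^{-q}.$$

Each $T_a$ has at most $2^n$ elements, so there are at most $n2^nv$ such events. By (7), $q\ge4n$ and $q\ge4r^2$, whence

$$\ln(n2^nv)<2n+r\sqrt q\le q .$$

Thus for some choice of labels none of these events occurs.

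Select $t$ rich levels and prescribe any labels at them. Starting from the empty tuple, extend it successively within $T_1,\dots,T_u$, taking the prescribed label at each selected level. We reach an element of $T_u$, which is the image of some $x\in Y$. Renumbering the selected levels as $1,\dots,t$ and discarding the others gives (4). $\square$

## Appendix 2. Proof of the lemma for two objectives

**Proof of Lemma 6.** Put the given numbers on shattered coordinates of an integer row $\omega$, and zeros elsewhere. Let $\omega_0$ be the target sum. We have to decide whether $\omega y=\omega_0$ for some $y\in X$.

Let $g=\pm(1,3,\dots,3^{n-1})$. This row vanishes on no nonzero vector of $\{-2,\dots,2\}^n$. Let $y^0$ be the unique minimizer and $x^0$ the unique maximizer of $g$ on $X$, and put $z^0=y^0-x^0$. Since $z^0$ minimizes $g$ over all differences of elements of $X$, it has no other representation as such a difference. The string records $x^0$, $y^0$ and the shattered set.

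Fix $j$ with $z^0_j\ne0$ and put $X^1=\{y\in X:y_j=y^0_j\}$. Changing the sign of $g$ replaces $X^1$ by $X\setminus X^1$. We try both signs and test $y^0$ directly. It is therefore enough to detect solutions in $X^1\setminus\{y^0\}$.

For $i,e\in N_n$ define the linear functions

$$\pi(z)=(1-2y^0_i)z_i,\qquad D(z)=\sum_{l\in N_n}(1-2y^0_l)z_l,$$
$$W(z)=(n+1)\bigl(\omega z-(\omega_0-\omega y^0)\pi(z)\bigr)+\bigl(D(z)-e\pi(z)\bigr).$$

For $z=y-y^0$ with $y\in X$ we have $\pi(z)\in\{0,1\}$ and $D(z)=\|z\|_*$. The second bracket then has absolute value at most $n$, so $W(z)=0$ if and only if both brackets vanish.

Call $y\in X\setminus\{y^0\}$ a *witness* if $W(y-y^0)=0$. Equivalently, $y_i\ne y^0_i$, $\|y-y^0\|_*=e$ and $\omega y=\omega_0$. Every witness solves our equation, and every solution other than $y^0$ is a witness for some pair $(i,e)$. We make one test for each pair and each sign of $g$.

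*Radius of a solution.* Take $C_1=W$ and $C_2=-W$. Then $P(C)=X$, and $\rho(y^0,C)=0$ if and only if a witness exists.

For the other two radii put

$$\sigma(z)=z^0_jz_j,\qquad U(z)=W\bigl(z-\sigma(z)z^0\bigr),\qquad G(z)=g\bigl(z-\sigma(z)z^0\bigr),\qquad K=3^n.$$

On $\{-1,0,1\}^n$ we have $|G|<K$, and $G(z)=0$ exactly for $z\in\{0,z^0,-z^0\}$. The function $U$ also vanishes at these three points. For $y\in X^1$,

$$U(y-x^0)=W(y-y^0),\qquad G(y-x^0)=g(y-y^0).$$

For $y\in X\setminus X^1$ we have $G(y-x^0)=g(y-x^0)\le0$. Consequently

$$U(y-x^0)=0\ \text{ and }\ G(y-x^0)>0\iff y\text{ is a witness in }X^1. \tag{9}$$

*Quasi-stability radius.* Take $C_1=KU+G$ and $C_2=-KU+G$. Then $y$ dominates $x$ if and only if $U(y-x)=0$ and $G(y-x)>0$. The only two distinct solutions with equal objective vectors are $x^0$ and $y^0$. Hence $\rho_2(C)=0$ if and only if $x^0\in P(C)$. By (9), this means that $X^1$ contains no witness.

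*Stability radius.* Take $C_1=2KU+G$ and $C_2=K\sigma-C_1$, and let $z=y-x$. If $U(z)\ne0$, then $|C_1z|>K$, so one component of $Cz$ is negative. If $U(z)=0$, then $Cz=(G(z),\,K\sigma(z)-G(z))$.

Thus $y$ dominates $x$ if and only if $U(z)=0$, $\sigma(z)=1$ and $G(z)\ge0$. The domination is strict if and only if $G(z)>0$. So the only domination which is not strict is that of $x^0$ by $y^0$. Hence $\rho_1(C)=0$ if and only if $x^0$ is not strictly dominated. By (9), this again means that $X^1$ contains no witness. $\square$
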